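\documentclass[aps,prl,letterpaper,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LML}{\mathrm{LML}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Estimating the marginal likelihood of a Gaussian process\\
with quantum walks of random length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian process is trained by comparing the log marginal likelihood ($\LML$) of candidate models. Zhao \emph{et al.}\ showed that a quantum computer can estimate the $\LML$ per data point in time logarithmic in the size of the data set, given oracle access to a sparse, well-conditioned covariance matrix and fast preparation of the outputs as a quantum state. Their argument combines Hamiltonian simulation, phase estimation and the quantum linear system algorithm. We give a short, self-contained proof under the same assumptions which uses none of these, and no polynomial approximation. A quantum walk is run for a random number of steps and measured once. By the Fourier series of $|\sin\phi|$, the log determinant and the data fit term are each given exactly by the mean of the resulting bit, and a single inequality bounds both the runtime and the error made by discarding long runs.
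\end{abstract}

\maketitle

Supervised learning seeks to predict the values of an unknown function from noisy examples. A Gaussian process (GP) does this by placing a Gaussian prior on the function. Its predictions depend on the covariance function of that prior, which is usually chosen by maximising the log marginal likelihood ($\LML$) of the data \cite{GP}. For large data sets, evaluating the $\LML$ is the expensive part of this training.

Zhao, Fitzsimons, Osborne, Roberts and Fitzsimons \cite{Zhao} gave a quantum algorithm for the task. It samples eigenvalues of the covariance matrix by phase estimation on a simulated Hamiltonian \cite{BCK}, and treats a remaining quadratic form with a variant of the linear system algorithm \cite{HHL}. Eigenvalue sampling is also used for spectral sums in Refs.~\cite{CM,GLM}. A second approach applies the quantum singular value transformation to a polynomial approximation of the desired function \cite{LS,Thanos}. A third, which is the closest to ours, samples the terms of a Fourier \cite{WMB} or Chebyshev \cite{Tosta} approximation and estimates each by a Hadamard test. Its circuits are simple, but for each function one must still construct an approximation and bound its error, degree and coefficients.

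Here we prove the result of Ref.~\cite{Zhao} without estimating eigenvalues or constructing approximations. We first recall the $\LML$ and state the result. We then describe one sampling procedure and apply it to both non-trivial terms of the $\LML$. Next we bound the variance, build the circuit, and bound the error and runtime. We close with covariance matrices that are not sparse and a comparison with earlier methods.

Consider $n$ training inputs with outputs $\mathbf{y}\in\mathbb{R}^n$. A zero-mean GP with noise variance $\sigma^2>0$ models the outputs as $\mathbf{y}\sim\mathcal{N}(0,A)$, where $A=K+\sigma^2I$ and the kernel matrix $K$ is positive semi-definite. Thus
\begin{equation}
\LML=-\frac12\log\det A-\frac12\mathbf{y}^TA^{-1}\mathbf{y}-\frac n2\log2\pi .
\label{lml}
\end{equation}
The first two terms are known as the penalty and the data fit. Standard factorisations evaluate them in time $O(n^3)$. Classical stochastic trace estimators reduce the cost of the penalty by expanding the logarithm in a power series and estimating the traces of matrix powers \cite{BP,Bout}. We shall use the same series.

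Our input model is that of Refs.~\cite{Zhao,BCK}. The matrix $A$ has at most $s$ non-zero entries in each row and is scaled so that $|A_{ij}|\le1$, which implies $\sigma^2\le1$. One oracle returns $A_{ij}$. Another maps $\ket{i,\nu}$ to $\ket{i,j_\nu}$, where $N(i)=\{j_1,\dots,j_s\}$ is a set of $s$ columns containing the non-zero entries of row $i$. The numbers $\sigma$ and $\|\mathbf{y}\|$ are known, and $\ket{\mathbf{y}}=\mathbf{y}/\|\mathbf{y}\|$ can be prepared in time $O(\log n)$. Time counts oracle calls, elementary gates and classical operations. We write $Y=\|\mathbf{y}\|^2/(n\sigma^2)$, and $\tilde O$ hides factors polylogarithmic in $s/(\sigma^2\epsilon)$. We allow $K$ to be complex, so any Hermitian $A$ with eigenvalues at least $\sigma^2$ has the form $K+\sigma^2I$.

\medskip
\textit{Theorem.} In this model, for every $0<\epsilon\le1$ and integer $r\ge1$, a quantum algorithm returns independent estimates $D$ and $F$ with
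\begin{align*}
|\E D-\log\det A|&\le n\epsilon, & \var D&\le n^2/r,\\
|\E F-\mathbf{y}^TA^{-1}\mathbf{y}|&\le nY\epsilon, & \var F&\le n^2Y^2/r .
\end{align*}
It consists of $\tilde O(r)$ runs, each taking time $\tilde O\big(s\log n/(\sigma^2\epsilon)\big)$ in the worst case. The expected time for all runs together is $\tilde O(rs\log n/\sigma^2)$.
\medskip

The main result of Ref.~\cite{Zhao} corresponds to $r=\lceil4/\epsilon\rceil$. The total time is then $\tilde O\big(s\log n/(\sigma^2\epsilon)\big)$, that of one bounded-error run there; by Markov's inequality, our expected time can be made a fixed deadline with bounded error. The variances in Ref.~\cite{Zhao}, calculated with the error $\epsilon$ neglected, are $n^2\var[\log\lambda_i]$ for a uniformly random eigenvalue $\lambda_i$ of $A$, and at most $n^2Y^2/4$. (The latter is printed without the square, but the estimator is $nY$ times a Bernoulli variable.) Ours are at most $\epsilon n^2/4$ and $\epsilon n^2Y^2/4$.

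The proof uses the standard quantum walk for a sparse matrix \cite{Szegedy,BC}. We construct below an isometry $V$ and a Hermitian unitary $S$ such that
\begin{equation}
V^\dagger SV=X,\qquad X=K/s .
\label{block}
\end{equation}
In particular, the eigenvalues of $X$ lie in $[0,1]$. Let $\Gamma=2VV^\dagger-I$ be the reflection about the range of $V$, and let $W=\Gamma S$ be one step of the walk. Given a state $\rho$ and a probability distribution $(w_m)$ on the non-negative integers, a run proceeds as follows.

\textit{Step 1.} Draw $m$ with probability $w_m$.

\textit{Step 2.} Draw independent non-zero integers $J_1,\dots,J_m$ with
\[
\Pr[J=j]=\frac1{4j^2-1},
\]
and set $k=|J_1+\dots+J_m|$. These probabilities telescope to $\Pr[|J|\ge j]=1/(2j-1)$ for $j\ge1$. One can therefore take $J$ to be the integer nearest to $1/(2u)$, with $u$ uniform in $[-1,1]$.

\textit{Step 3.} Prepare $\rho$ and apply $W^kV$.

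\textit{Step 4.} Measure $\Gamma$, multiply the outcome by $(-1)^k$, and return the result $Z=\pm1$.

To find the mean of $Z$, we recall why the walk produces the Chebyshev polynomials $T_k(\cos\theta)=\cos k\theta$ \cite{CKS,LC}. Since $WV=2VX-SV$ and $W^{-1}V=SV$, we have
\[
W^{k+1}V+W^{k-1}V=2W^kVX .
\]
The matrices $V^\dagger W^kV$ thus obey the Chebyshev recurrence. They start with $I$ and $X$, so they equal $T_k(X)$. The measurement then gives $+1$ with probability $\Tr[\rho\,T_k(X)^2]$, and $2T_k^2-1=T_{2k}$ yields
\[
\E[Z\mid k]=(-1)^k\Tr[\rho\,T_{2k}(X)] .
\]
At an eigenvalue $\sin\phi$ of $X$ we have $(-1)^kT_{2k}(\sin\phi)=\cos2k\phi$. The law of $J$ was chosen so that
\begin{equation}
\E\,e^{2iJ\phi}=\sum_{j\ne0}\frac{e^{2ij\phi}}{4j^2-1}=1-\frac\pi2|\sin\phi| .
\label{fourier}
\end{equation}
This is the absolutely convergent Fourier series of $|\sin\phi|$, obtained from $\int_0^\pi e^{-2ij\phi}\sin\phi\,d\phi=2/(1-4j^2)$. By independence, the mean of $\cos2k\phi$ for fixed $m$ is the $m$th power of \eqref{fourier}. As $K$ is positive semi-definite, the absolute value can be dropped. Hence
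\begin{equation}
\E Z=\sum_m w_m\Tr[\rho B^m],\qquad B=I-\frac{\pi}{2s}K .
\label{mean}
\end{equation}

Both terms of the $\LML$ are power series of this kind. Put
\[
\kappa=\frac{2s}{\pi\sigma^2},\qquad q=\frac{\kappa}{1+\kappa},\qquad \ell=\log(1+\kappa).
\]
Then $\|qB\|\le q<1$ and
\begin{equation}
I-qB=\frac{A}{(1+\kappa)\sigma^2}.
\label{shift}
\end{equation}

For the penalty, take $\rho=I/n$, prepared as a random basis state, and $w_m=q^m/(m\ell)$ for $m\ge1$. These weights sum to one and have mean $\E m=\kappa/\ell$. Since $\sum_{m\ge1}(qB)^m/m=-\log(I-qB)$, Eqs.~\eqref{mean} and \eqref{shift} give
\begin{equation}
\log\det A=n\left[\log\sigma^2+\ell\,(1-\E Z)\right].
\label{penalty}
\end{equation}
Let $D$ be the right-hand side with $\E Z$ replaced by the average of $\lceil r\ell^2\rceil$ runs.

For the data fit, take $\rho=\ket{\mathbf{y}}\bra{\mathbf{y}}$ and $w_m=(1-q)q^m$ for $m\ge0$, so that $\E m=\kappa$. By \eqref{shift}, the geometric series $\sum_m w_mB^m$ equals $\sigma^2A^{-1}$, and therefore
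\begin{equation}
\mathbf{y}^TA^{-1}\mathbf{y}=nY\,\E Z .
\label{fit}
\end{equation}
Let $F$ be the right-hand side with $\E Z$ replaced by the average of $r$ further runs.

The variance bounds of the theorem follow from $|Z|\le1$ alone. They also control the relative variance of a training step, which is the figure of merit in Ref.~\cite{Zhao}. Substituting $D$ and $F$ in \eqref{lml} gives an estimate $\widehat{\LML}$ with variance at most $n^2(1+Y^2)/(4r)$. Let $\delta$ denote the difference between two hyper-parameter settings, estimated independently, and let $Y$ take the larger of its two values. If $\delta\LML\neq0$, then
\[
\frac{\var[\delta\widehat{\LML}]}{[\delta\LML]^2}
\le\frac{2(1+Y^2)}{r\left[\delta\left\langle\log\lambda_i+|\gamma_i|^2/\lambda_i\right\rangle\right]^2},
\]
where $\gamma_i$ are the components of $\mathbf{y}$ in an orthonormal eigenbasis of $A$ and $\langle\cdot\rangle$ averages over $i$. The size $n$ enters this bound only through averages.

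We now construct $V$ and $S$. On two index registers and one qubit, let
\begin{gather*}
V\ket{i}=\frac1{\sqrt s}\sum_{j\in N(i)}\ket{i,j}\ket0,\qquad
S=\sum_{i,j}\ket{i,j}\bra{j,i}\otimes G_{ij},\\
G_{ij}=\begin{pmatrix}K_{ij}&\sqrt{1-|K_{ij}|^2}\\ \sqrt{1-|K_{ij}|^2}&-K_{ji}\end{pmatrix}.
\end{gather*}
Here $|K_{ij}|\le|A_{ij}|\le1$. Each $G_{ij}$ is unitary and $G_{ij}^\dagger=G_{ji}$, so $S$ is unitary and Hermitian. The element $\bra iV^\dagger SV\ket j$ is $K_{ij}/s$ if $j\in N(i)$ and $i\in N(j)$. Otherwise it vanishes, as does $K_{ij}$. This proves \eqref{block}.

To apply $V$, prepare a uniform superposition of $s$ labels and call the position oracle. To apply or measure $\Gamma$, undo this circuit, test whether the added registers are zero, and redo it. To apply $S$, swap the index registers, compute $K_{ij}$, apply $G_{ij}$ and uncompute. Each operation takes $O(1)$ oracle calls and $O(\log n)$ gates, apart from the arithmetic for $G_{ij}$.

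So far the estimates are exactly unbiased, but a run can be arbitrarily long. Let $R=|J_1|+\dots+|J_m|$, which bounds both $m$ and $k$. We fix an integer $L$, and return $Z=0$ without running the walk whenever $R\ge L$. Drawing $m$ by sequential search and the jumps one at a time, we can detect this event within $O(L)$ operations. A run thus takes $O(1+\min(R,L))$ walk steps and classical operations. Since $\min(\cdot,L)$ is subadditive and $\Pr[|J|\ge j]\le1/j$,
\begin{align}
L\Pr[R\ge L]&\le\E\min(R,L)\le(\E m)\sum_{j=1}^L\Pr[|J|\ge j]\nonumber\\
&\le(\E m)(1+\log L).
\label{cut}
\end{align}
Choose $L=\tilde O(\kappa/\epsilon)$ with $\kappa(1+\log L)/L\le\epsilon$. The cut-off changes $\E Z$ by at most $\Pr[R\ge L]$. By \eqref{cut}, this is at most $\epsilon/\ell$ in \eqref{penalty} and at most $\epsilon$ in \eqref{fit}, which gives the stated biases. The worst-case time of a run is $\tilde O(L\log n)$. By \eqref{cut} again, the expected sum of $\min(R,L)$ over all runs is at most
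\[
\left(\lceil r\ell^2\rceil\frac{\kappa}{\ell}+r\kappa\right)(1+\log L)=\tilde O(r\kappa),
\]
where we used $\kappa\ge2/\pi$. Finally, since runs are bounded, carrying out the gates $G_{ij}$ and the random draws to $O(\log(2L/\epsilon))$ bits adds only $O(\epsilon)$ to the normalised biases, which is absorbed by rescaling $\epsilon$. This proves the theorem.\hfill$\square$

\medskip
Sparsity was used only to construct $V$ and $S$, so the argument also covers the two non-sparse settings of Ref.~\cite{Zhao}. In the first, a real matrix $A$ is held in the data structure of Ref.~\cite{KP}. This provides circuits of size polylogarithmic in $n$ for isometries $P,Q$ with $P^\dagger Q=A/f$, where $f$ is the Frobenius norm of $A$. Adding a three-level register, take
\begin{align*}
V&=\frac{\sqrt{f/2}\,(\ket0\otimes P+\ket1\otimes Q)+\sigma\ket2\otimes P}{\sqrt{f+\sigma^2}},\\
S&=(\ket0\bra1+\ket1\bra0-\ket2\bra2)\otimes I .
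\end{align*}
Then \eqref{block} holds with $s$ replaced by $f+\sigma^2\le2\sqrt n\,\|A\|$. For bounded $\|A\|$ and fixed $\sigma$, $\epsilon$ and $r$, the estimates take time $\sqrt n\,\mathrm{polylog}(n)$.

In the second setting, intended for kernels of low rank, we know $\Tr K$ and are given copies of the state $K/\Tr K$. Put $\alpha=\Tr K+\sigma^2$. For $k<L$, density matrix exponentiation implements a controlled $e^{ikK/\alpha}$ to error $\eta$ using $O(L^2/\eta)$ copies and $O(\log n)$ gates per copy \cite{LMR,Kimmel}. Replace Steps 3 and 4 by a Hadamard test, whose mean is $\Tr[\rho\cos(kK/\alpha)]$. Take the law of $J$ from the Fourier series
\[
\sum_{j\ \mathrm{odd}}\frac{4}{\pi^2j^2}\,e^{ijx}=1-\frac2\pi|x|,\qquad |x|\le\pi ,
\]
for which again $\Pr[|J|\ge j]\le1/j$. The proof is unchanged with $B=I-2K/(\pi\alpha)$ and $\kappa=\pi\alpha/(2\sigma^2)$, and $\eta=\epsilon/(1+\ell)$ adds $O(\epsilon)$ to the normalised biases. The time is $r\,\mathrm{poly}(\kappa/\epsilon)\log n$, which is logarithmic in $n$ for bounded $\Tr K/\sigma^2$ and fixed $\epsilon$ and $r$.

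For sparse matrices, $r=\lceil\epsilon^{-2}\rceil$ gives the $\LML$ with root-mean-square error at most $n(1+Y)\epsilon$ in expected time $\tilde O\big(s\log n/(\sigma^2\epsilon^2)\big)$. Repeated eigenvalue sampling scales in general as $\epsilon^{-3}$ \cite{GLM}, although it reaches $\epsilon^{-1}$ for the penalty when the spectrum is so narrow that one sample suffices.

As an aside, not needed for the theorem, our identities give the rate $\epsilon^{-1}$ for every spectrum if averaging is replaced by amplitude estimation. That routine finds the mean of the $\pm1$ output of a unitary circuit to within $\eta$, with failure probability $\beta$, from $O((1+1/\eta)\log(1/\beta))$ controlled uses of the circuit and its inverse \cite{BHMT}. In place of the cut-off, reduce $J_1+\dots+J_m$ modulo $2L$ into $(-L,L]$. This affects only runs with $R\ge L$ and makes $k\le\min(R,L)$. A fast Fourier transform of $\sum_mw_m(1-\frac\pi2|\sin\phi|)^m$, which is known in closed form, tabulates the law of $k$ in time $\tilde O(L)$. Let $p_b$ be the probability that $2^b\le k+1<2^{b+1}$. Conditioned on this event, a run is a unitary circuit of size $\tilde O(2^b\log n)$, provided $\ket{\mathbf{y}}$ is prepared unitarily. Estimating each conditional mean to within $\eta/p_b$ gives $\E Z$ to within $\tilde O(\eta)$. Up to logarithms this costs $\sum_b2^b(1+p_b/\eta)$ steps, which is $\tilde O(L+\kappa/\eta)$ by \eqref{cut}. Taking $\eta$ smaller than $\epsilon$ by a polylogarithmic factor, we obtain the two terms to within $O(n\epsilon)$ and $O(nY\epsilon)$, with probability $2/3$, in time $\tilde O\big(s\log n/(\sigma^2\epsilon)\big)$.

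Our estimator is the classical power series method \cite{BP} with matrix powers supplied by \eqref{mean}. The usual obstacle to that method on a quantum computer is that the standard constructions do not encode $I-cK$ in a unitary with unit normalisation \cite{OD}. Equation~\eqref{fourier} provides this matrix on average, which is enough for a trace or a quadratic form. The ingredients have precedents. Carne \cite{Carne} wrote a matrix power as an average of Chebyshev polynomials whose degree is a sum of independent $\pm1$ steps. Our step distribution is, apart from a holding probability, a classical discrete analogue of the Cauchy law \cite{Spitzer}. Cauchy-distributed evolution times are known to produce $e^{-tK}$ for positive semi-definite $K$ \cite{HL,ALL}, and reflected Fourier expansions with optimal normalisation for functions such as $1/x$ appear in Ref.~\cite{BHA}. Running a walk for a sampled number of steps is the method of Ref.~\cite{Tosta}. What we add is that summing these particular jumps makes both terms of the $\LML$ exact averages with positive weights, leaving no approximation error or coefficient norm to bound.

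We have shown that, given sparse access to a covariance matrix with bounded entries and fast preparation of the outputs, the $\LML$ per data point can be estimated in time logarithmic in $n$ for fixed sparsity, noise level, mean square output and precision. The proof needs the Chebyshev recurrence, one Fourier series, two elementary power series and the inequality \eqref{cut}. Like Ref.~\cite{Zhao}, it gives an upper bound on the quantum runtime and no lower bound for classical algorithms. When $s$, $\sigma$ and $\epsilon$ are all constant, the normalised log determinant can also be estimated classically in polylogarithmic time, at a cost that grows exponentially with the square root of the condition number \cite{EHL}.

\end{document}
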